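# The Exact Uniform Convergence Constant in Location-Scale Regression with Left Truncated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model $Y=m(X)+\sigma(X)\epsilon$ with an independently left truncated response, kernel L-estimators of twice differentiable $m$ and $\sigma$ are known to converge uniformly at the rate $(\log n/n)^{2/5}$. For a scalar covariate and any given Hölder class, we determine the local minimax constant in front of the uniform rate. We construct estimators that respect this constant almost surely, without knowing the error law or the truncation law. The error must have finite Fisher information, and $m$ and $\sigma$ are trimmed L-functionals. The truncation variable may depend on the covariate, provided that it is conditionally independent of the response. If the error has no self-similar tail, the usual gap between the two supports is needed at only one known covariate value. The constant solves an extremal problem that couples location and scale, and is found in closed form for Lipschitz functions. We also obtain asymptotically normal estimators whose variances never exceed those of the L-estimators under independent truncation with a gap. For the location, the gain can be arbitrarily large.

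*Keywords:* exact minimax constant; Fisher information; left truncation; location-scale regression; optimal recovery; strong uniform consistency.

## 1. Introduction

A covariate often changes the spread of a lifetime as well as its level. Both effects are described by the model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

in which the functions $m$ and $\sigma$ and the law of the error are unspecified. Zhao and Yang (2023) study minimax rates for complete data. For censored data, Van Keilegom and Akritas (1999) and Heuchenne and Van Keilegom (2010) use (1) to carry information from one covariate region to another, an idea that we also use.

Under left truncation, a subject is recorded only when $Y$ is at least an entry time $T$. Ould-Saïd and Lemdani (2006) estimate the conditional mean when $T$ is independent of $(X,Y)$. Conditional product-limit methods are developed by Iglesias-Pérez and González-Manteiga (1999) and Pons (2007). Chen, Lu, Zhou, and Zhou (2018) obtain identification and asymptotically normal estimators in (1) for a fixed threshold.

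Our starting point is Aliouche, Sadki, and Benseradj (2026), hereafter ASB. They assume that $T$ is independent of $(X,Y)$ and that its support begins strictly before that of $Y$. Their Theorem 1 bounds the uniform error of weighted L-estimators by $O\{(\log n/(nh_n))^{1/2}+h_n^2\}$ almost surely, and their Theorems 4 and 5 give asymptotic normality. They leave conditionally independent truncation as an open extension.

Exact constants for the uniform loss are known in simpler models. Korostelev (1993) and Donoho (1994) found them for one function in Gaussian noise. Bertin (2004) and Gaïffas (2007) treated random designs, and Korostelev and Nussbaum (1999) treated densities. The sharp heteroscedastic results of Brua (2007) and Efromovich (2013) concern complete data and pointwise or integrated loss. Linton and Xiao (2007) adapt pointwise to an unknown error law, also with complete data. Lai and Ying (1992) obtain efficiency under truncation for linear regression.

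We replace the order bound of ASB by the best possible constant (Theorems 1 and 2), under both independent and conditionally independent truncation. The additional requirements are finite Fisher information and a given Hölder class. The constant is not always the Korostelev–Donoho constant with the efficient variance inserted. When the scale is constrained tightly enough, it is strictly smaller (Proposition 1). To our knowledge, this coupled constant is new for complete data as well. Theorem 3 and its corollary improve the asymptotic variances of ASB.

Section 2 describes the model and builds the estimators. The assumptions and results appear in Section 3 and are proved in Section 4. Section 5 discusses their limits.

## 2. Model and estimators

Let $X$ take values in $[0,1]$, with density $v$. A covariate with a larger range is reduced to this case by discarding the observations outside a compact interval. The error $\epsilon$ is independent of $(X,T)$, with distribution function (df) $F$, survival function $\bar F$ and density $f$. Let $G(\cdot|x)$ be the df of $T$ given $X=x$. We distinguish two schemes.

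- **Scheme I** (that of ASB): $G(\cdot|x)=G$ is unknown but does not depend on $x$.
- **Scheme C**: $G(\cdot|x)$ depends on $x$ in an unknown way.

We observe $n$ independent triples $(X_i,T_i,Y_i)$ from $\mathbf P=\mathbb P(\cdot\mid T\le Y)$, whose expectation and covariance are written $\mathbf E$ and $\mathbf{Cov}$. Put $\alpha=\mathbb P(T\le Y)$ and $\alpha(x)=\mathbb P(T\le Y\mid X=x)$. The observed covariate has density $p(x)=v(x)\alpha(x)/\alpha$.

For a df $W$, let $a_W$ and $b_W$ be the ends of its support. For $\vartheta\in\mathbb R\times(0,\infty)$ and $W(\tau)<1$, set

$$W_\vartheta(y)=W\Big(\frac{y-\vartheta_1}{\vartheta_2}\Big),\qquad W^\tau(y)=\frac{(W(y)-W(\tau))_+}{1-W(\tau)},\qquad W_\vartheta^\tau=(W_\vartheta)^\tau .$$

We write $\theta=(m,\sigma)^\top$, and $\|\cdot\|$ is the supremum norm. As in ASB, a weight function $J$ defines location and scale through

$$\mathcal T(W)=\Big(\int_0^1W^{-1}J,\ \Big\{\int_0^1(W^{-1})^2J-\Big(\int_0^1W^{-1}J\Big)^2\Big\}^{1/2}\Big)^\top .$$

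The normalization is $\mathcal T(F)=(0,1)^\top$, so that $\mathcal T(F_\vartheta)=\vartheta$.

We say that there is a *gap at $x$* if $a_{G(\cdot|x)}<m(x)+\sigma(x)a_F$. We say that $F$ has a *self-similar tail* if $\bar F\circ\phi=c\bar F$ on $(z,\infty)$ for some $z<b_F$, some $c>0$ and some increasing affine map $\phi$ other than the identity. Exponential and Pareto tails are examples (Balkema and de Haan 1974).

### 2.1. Information and the extremal problem

Let $s(u)=-\big(f'(u)/f(u),\,1+uf'(u)/f(u)\big)^\top$ and $\dot\ell=s(\epsilon)/\sigma(X)$. Define

$$I(x)=\begin{cases}\mathbf{Cov}(\dot\ell\mid X=x)&\text{in Scheme I},\\ \mathbf E\{\mathbf{Cov}(\dot\ell\mid X,T)\mid X=x\}&\text{in Scheme C},\end{cases}\qquad V(x)=\{p(x)I(x)\}^{-1}. \tag{2}$$

Fix $\beta,L_1,L_2>0$, put $\nu=\lceil\beta\rceil-1$, and let

$$[g]_\beta=\sup_{t\ne t'}\frac{|g^{(\nu)}(t)-g^{(\nu)}(t')|}{|t-t'|^{\beta-\nu}}.$$

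Let $\mathcal H$ be the set of $g:\mathbb R\to\mathbb R^2$ with $[g_1]_\beta\le L_1$ and $[g_2]_\beta\le L_2$. The target is $\mathbf e^\top\theta$ for a fixed vector $\mathbf e\ne0$. The unit vectors $\mathbf e_1$ and $\mathbf e_2$ give $m$ and $\sigma$. For a positive definite matrix $V$, our constant is

$$\Gamma(V)=\sup\Big\{\mathbf e^\top g(0):\ g\in\mathcal H,\ \int g^\top V^{-1}g\le1\Big\}. \tag{3}$$

For a kernel $K:\mathbb R\to\mathbb R^2$, put

$$\mathsf B(K)=\sup_{g\in\mathcal H}\Big|\int K^\top g-\mathbf e^\top g(0)\Big|,\qquad \|K\|_V^2=\int K^\top VK .$$

Lemma 1 provides smooth, compactly supported kernels $K_1,K_2,\dots$ with finite $\mathsf B(K_j)$ such that

$$\Gamma(V)=\inf_j\{\mathsf B(K_j)+\|K_j\|_V\}\quad\text{for every positive definite }V. \tag{4}$$

The bandwidth and the rate are

$$h=\Big(\frac{2\log n}{(2\beta+1)n}\Big)^{1/(2\beta+1)},\qquad r_n=h^\beta .$$

### 2.2. The estimators

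Put $\Lambda=\log\log n$, $\gamma=\min(\beta,1)$ and $\rho=n^{-\gamma/(2\gamma+1)}$. Split the sample into parts $S_1$ and $S_2$ of size $\lceil n/\Lambda\rceil$ and a remainder $S_3$. Divide $[0,1]$ into $\lceil n^{1/(2\gamma+1)}\rceil$ equal *blocks*, and also into equal *cells* of length $b=1/\lceil n/\log^2n\rceil$. Let $x_0$ be a point with a gap. All choices are made measurably, and undefined quantities receive arbitrary values.

**Step 1 (early entrants).** In each block, using $S_1$, let $\tau$ be the empirical quantile of order $1/\Lambda$ of the $T_i$. Let $\tilde W$ be the empirical df of the $Y_i$ with $T_i\le\tau<Y_i$, and let $\check\theta=(\check m,\check\sigma)^\top=\mathcal T(\tilde W)$.

**Step 2 (error law and score).** Form the residuals $(Y_i-\check m)/\check\sigma$ for those $i\in S_2$ with $|X_i-x_0|\le1/\Lambda$ and $T_i\le\tau$, using the block of $X_i$. Let $\hat F$ be their empirical df, shifted and rescaled so that $\mathcal T(\hat F)=(0,1)^\top$. Let $\hat s_1$ and $\hat s_2$ minimize, respectively,

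$$\int(\varphi^2-2\varphi')\,d\hat F\qquad\text{and}\qquad\int\{\varphi^2(u)-2u\varphi'(u)\}\,d\hat F(u).$$

Here $\varphi$ is supported in $[-\Lambda,\Lambda]$, and $|\varphi|$, $|\varphi'|$ and the Lipschitz constant of $\varphi'$ are at most $\Lambda$.

**Step 3 (pilot).** If a gap is assumed everywhere, put $\tilde\theta=\check\theta$. Otherwise, in each block, let $\tilde\theta$ minimize $\hat F_\vartheta(\tau)$ subject to $\|\hat F^\tau_\vartheta-\tilde W\|\le\rho\log n$.

**Step 4 (one Newton step per cell).** Each cell takes $\tilde\theta=(\tilde m,\tilde\sigma)^\top$ from the block containing its midpoint.

- In Scheme C, put $\hat G_i(y)=\mathbb 1\{T_i\le y\}$. Keep $i\in S_3$ if $\int\hat G_i\,d\hat F_{\tilde\theta}\ge1/\Lambda$.
- In Scheme I, let $M$ be the empirical quantile of order $1-1/\Lambda$ of the responses in $S_1$. Let every $\hat G_i$ be the empirical df of $\{T_j:j\in S_1,\ T_j\le M\le Y_j\}$. Keep $i\in S_3$ if $T_i\le M$.

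With sums running over the kept observations of the cell, define

$$\psi(y)=\frac1{\tilde\sigma}\hat s\Big(\frac{y-\tilde m}{\tilde\sigma}\Big),\qquad \mu(W,A)=\frac{\int\psi A\,dW}{\int A\,dW},\qquad H(\vartheta)=\sum_i\mu(\hat F_\vartheta,\hat G_i).$$

Let $\hat D$ have columns $\{H(\tilde\theta+\rho\mathbf e_l)-H(\tilde\theta)\}/\rho$, $l=1,2$. For $x$ in the cell, put

$$Z(x)=\tilde\theta+\hat D^{-1}\Big\{\sum_i\psi(Y_i)-H(\tilde\theta)\Big\},\qquad \hat V(x)=nb\,\hat D^{-1}. \tag{5}$$

**Step 5 (smoothing).** Let $\mathcal K_n$ contain those $K_j$, $j\le\Lambda$, that are supported in $[-\Lambda,\Lambda]$ and satisfy $|K_j|,|K_j'|,|K_j''|\le\Lambda$. Let $\hat K_x$ minimize $\mathsf B(K)+\|K\|_{\hat V(x)}$ over $\mathcal K_n$. The estimator of $\mathbf e^\top\theta(x)$ is

$$\hat t_n(x)=\int\hat K_x(u)^\top Z(x+hu)\,du. \tag{6}$$

To obtain an almost sure statement, we recompute (6) only at the sample sizes $n_j=\lceil\exp\sqrt j\rceil$ and leave it unchanged in between.

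Learning the score from a small subsample is the device of Bickel (1982), following Stone (1975). The criterion in Step 2 comes from Cox (1985). Reduction to a regression on bins was used by Brown, Cai, and Zhou (2008).

## 3. Assumptions and main results

Throughout, $\Omega\subset(0,1)$ is a compact interval of positive length.

**(A1)** On $[0,1]$, $[m]_\beta\le L_1$, $[\sigma]_\beta\le L_2$ and $\sigma>0$.

**(A2)** The density $f$ is absolutely continuous on $\mathbb R$, and $\int_{\{f>0\}}(1+u^2)f'(u)^2/f(u)\,du<\infty$.

**(A3)** On $[0,1]$, $v$ is continuous and positive, $x\mapsto G(\cdot|x)$ is weakly continuous, and $\alpha(x)>0$.

**(A4)** Either (i) there is a gap at every $x\in[0,1]$, or (ii) there is a gap at a known point $x_0$ and $F$ has no self-similar tail.

**(M1)** The function $J$ is a bounded probability density that vanishes outside some $[s_0,s_1]\subset(0,1)$.

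**Remark 1.**

1. The setting of ASB corresponds to Scheme I, (A4)(i) and $\beta=2$. We add the integrability in (A2), which makes (2) finite. We need no derivative of $v$ or $J$, and no second derivative of $f$. Their lower bound on the conditional density also forces $J$ to vanish near 0 and 1.
2. Assumption (A4)(ii) allows a fixed threshold that hides, at some covariate values, every quantile used by $J$. Some tail condition is then needed: if only an exponential tail is visible, the law of $Y$ given $(X,T)$ does not involve $m$.
3. A continuous density with $a_F>-\infty$ that is positive and analytic on $(a_F,b_F)$ has no self-similar tail. Indeed, the identity $\phi'\,f\circ\phi=cf$ continues down to $\max(a_F,\phi^{-1}(a_F))$. This forces $\phi(a_F)=a_F$, then $c=1$, and then $\phi$ is the identity. Hence (A2) and the tail condition hold for standardized lognormal laws, and for gamma and Weibull laws with shape above 2.

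### 3.1. Explicit forms of the constant

Let $c_\beta=\sup\{g(0):[g]_\beta\le1,\ \int g^2\le1\}$ be the scalar constant of Korostelev (1993) and Donoho (1994). We treat $m$; exchanging the indices gives the result for $\sigma$.

**Proposition 1.** *Let $\mathbf e=\mathbf e_1$.*

*(a) We have $\Gamma(V)\le c_\beta L_1^{1/(2\beta+1)}V_{11}^{\beta/(2\beta+1)}$, with equality if and only if $L_2V_{11}\ge L_1|V_{12}|$.*

*(b) Let $\beta=1$, $\chi=V_{12}^2/(V_{11}V_{22})$ and $\lambda=\min\{1,L_2V_{11}/(L_1|V_{12}|)\}$. Then*

$$r_n\Gamma(V)=\Big(L_1V_{11}w^2\,\frac{\log n}{n}\Big)^{1/3},\qquad w=\sqrt{(1-\chi)(1-\chi\lambda)}+\chi\sqrt\lambda .$$

At $\lambda=1$, the quantity $V_{11}w^2$ is the efficient variance with unknown scale. As $\lambda\to0$, it tends to $1/(V^{-1})_{11}$, the efficient variance with known scale.

### 3.2. Strong consistency with the exact constant

Fix a model $P$ satisfying the assumptions. Let $\mathcal U_\delta$ be the set of models $P'$ with the following properties:

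- $P'$ belongs to the same scheme, has the same $F$, and satisfies the same assumptions.
- Its location and scale $\theta_{P'}$ satisfy $\|\theta_{P'}-\theta\|\le\delta$.
- Its law of $(X,T)$ before truncation has a density between $1-\delta$ and $1+\delta$ with respect to that of $P$.

With $V$ always computed at $P$, define

$$\mathcal L_n(t,P')=\sup_{x\in\Omega}\frac{|t(x)-\mathbf e^\top\theta_{P'}(x)|}{r_n\,\Gamma(V(x))}.$$

Lemmas 1 and 2 show that $\Gamma(V(x))$ is finite, positive and continuous. Normalization by a function of $x$ follows Gaïffas (2007).

**Theorem 1.** *Under (A1)–(A4) and (M1), in either scheme:*

*(a) $\limsup_{n\to\infty}\mathcal L_n(\hat t_n,P)\le1$ almost surely.*

*(b) For every $\eta>0$ and every sequence $\delta_n\to0$,*

$$\sup_{P'\in\mathcal U_{\delta_n}}\mathbf P'\{\mathcal L_n(\hat t_n,P')>1+\eta\}\to0 .$$

**Theorem 2.** *Under the same assumptions, for every $\eta\in(0,1)$ there is a sequence $\delta_n\to0$ such that*

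$$\inf_{t}\ \sup_{P'\in\mathcal U_{\delta_n}}\mathbf P'\{\mathcal L_n(t,P')\ge1-\eta\}\to1 .$$

*The infimum is over all estimators, including those that use $F$.*

Since $\Omega$ is arbitrary, the constant cannot be lowered, in this local minimax sense, on any interval.

**Remark 2.** If (A1) holds only with $cL_1$ and $cL_2$ for some $c>1$, the proof of Theorem 1(a) gives the bound $c$. Thus the rate does not require correct Hölder constants. By the law of total covariance, giving up independence between $T$ and $X$ costs exactly the information $\mathbf{Cov}\{\mathbf E(\dot\ell\mid X,T)\mid X=x\}$.

The upper bounds rest on the following representation. We write $\tilde O(\cdot)$ for a bound that holds up to a power of $\log n$.

**Proposition 2.** *Assume (A1)–(A4) and (M1), and let the data come from $P_n\in\mathcal U_{\delta_n}$ with $\delta_n\to0$. There are a σ-field $\mathcal F$ and an event in $\mathcal F$ of probability $1-O(n^{-2})$ on which, uniformly over cells $\mathcal C$ and $x\in\mathcal C$,*

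$$Z(x)=\theta_{P_n}(x)+\frac1{nb}\sum_{i\in S_3,\ X_i\in\mathcal C}\xi_i+\tilde O(\rho^{3/2}+n^{-\gamma}). \tag{7}$$

*Given $\mathcal F$, the $\xi_i$ are independent, centred and $O(\Lambda)$. Moreover,*

$$\frac1{nb}\sum_{i\in S_3,\ X_i\in\mathcal C}\mathbf{Cov}(\xi_i\mid\mathcal F)=V(x)+o(1),\qquad\hat V(x)=V(x)+o(1). \tag{8}$$

The remainder in (7) is $o(r_n)$ for every $\beta>0$, and is $\tilde O(n^{-1/2})$ for $\beta\ge1$.

### 3.3. Asymptotic normality

The next result uses the kernel and bandwidth conditions of ASB. Its estimator does not involve $L_1$ or $L_2$.

**Theorem 3.** *Assume (A1)–(A4) and (M1) with $\beta=2$. Let $k$ be a compactly supported $C^1$ probability density with mean zero, and put $\kappa=\int k^2$. If $nh_n/\log^2n\to\infty$ and $nh_n^5\to0$, then in either scheme, for $x\in\Omega$,*

$$\sqrt{nh_n}\Big\{\int k(u)Z(x+h_nu)\,du-\theta(x)\Big\}\xrightarrow{\mathcal D}\mathcal N_2\big(0,\kappa V(x)\big).$$

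### 3.4. Independent truncation as a special case

Put $u=(y-m(x))/\sigma(x)$. Let $U_1(y)$ and $U_2(y)$ be the primitives in $y$ of $J(F(u))$ and $uJ(F(u))$ that have mean zero under $F_{\theta(x)}$. The asymptotic variances in Theorems 4 and 5 of ASB are

$$\Sigma_l(x)=\frac{\kappa\alpha}{v(x)}\int\frac{U_l^2}{G}\,dF_{\theta(x)},\qquad l=1,2 .$$

**Corollary 3.4.1.** *Under the assumptions of Theorem 3, in Scheme I with (A4)(i), we have $\kappa V_{ll}(x)\le\Sigma_l(x)$. Equality holds only if $U_l/G$ is almost surely an affine function of the score. If $F$ has no self-similar tail, then $\Sigma_1(x)/V_{11}(x)$ is unbounded as $G$ varies, with $F$, $\theta$, $v$ and $J$ fixed.*

## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 4.1. The extremal problem

The next lemma is a vector version of the duality used by Donoho (1994).

**Lemma 1.** *The supremum (3) is attained, finite, positive and continuous in $V$. It is approached by compactly supported $g\in\mathcal H$ with $\int g^\top V^{-1}g<1$. Kernels satisfying (4) exist.*

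*Proof.* Taylor's formula and the equivalence of norms on polynomials give, for $g\in\mathcal H$ and every unit interval $E$,

$$\max_{j\le\nu}\sup_E|g^{(j)}|\le C(1+\|g\|_{L^2(E)}). \tag{9}$$

For $R\ge1$, let $\Gamma_R$ be the value of (3) with the integral restricted to $[-R,R]$. By (9), the Arzelà–Ascoli theorem and Fatou's lemma, $\Gamma_R$ is finite, $\Gamma_R\downarrow\Gamma$, and (3) is attained. A small smooth bump shows that $\Gamma>0$. If $V'\le cV$ with $c\ge1$, replacing $g$ by $g/\sqrt c$ gives $\Gamma(V')\le\sqrt c\,\Gamma(V)$. This proves continuity.

Let $g$ be extremal. By (9), its derivatives up to order $\nu$ are bounded. Take a smooth, compactly supported $\varphi$ with $0\le\varphi\le\varphi(0)=1$. Leibniz's rule gives $[g_l\,\varphi(\cdot/R)]_\beta\le L_l+o(1)$ as $R\to\infty$. Multiplying by a number slightly below one proves the second assertion.

Give $L^2([-R,R];\mathbb R^2)$ the norm $|z|_R=(\int_{-R}^Rz^\top V^{-1}z)^{1/2}$, and put

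$$\Phi(z)=\sup\{\mathbf e^\top g(0):g\in\mathcal H,\ |g-z|_R\le1\}.$$

This function is concave, never equals $+\infty$, and is nonnegative on the unit ball. It therefore has a supergradient $K$ at zero, so that $\Phi(z)\le\Gamma_R+\int K^\top z$. Take $z=g+z'$ and minimize over $|z'|_R\le1$. Since $\mathcal H$ is symmetric, we get $\mathsf B(K)+\|K\|_V\le\Gamma_R$.

Now convolve $K$ with a smooth, compactly supported mollifier of width $\eta$ whose moments of orders $1,\dots,\nu$ vanish. This increases $\mathsf B(K)$ by at most $C\eta^\beta\int|K|$ and changes $\|K\|_V$ by $o(1)$ as $\eta\to0$. Conversely, the Cauchy–Schwarz inequality gives $\Gamma(V)\le\mathsf B(K)+\|K\|_V$ for every $K$. Choosing one kernel for each rational $V$ and each rational tolerance yields (4). □

**Proof of Proposition 1.** Put $a=V_{12}/V_{11}$. Then

$$g^\top V^{-1}g=\frac{g_1^2}{V_{11}}+\frac{(g_2-ag_1)^2}{V_{22}-V_{12}^2/V_{11}} .$$

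(a) Dropping the second term and rescaling gives the bound. If $|a|L_1\le L_2$, the choice $g_2=ag_1$ attains it.

Conversely, suppose that equality holds and let $g$ be extremal. The scalar value is strictly increasing in both of its constraints, so $[g_1]_\beta=L_1$ and $\int g_1^2=V_{11}$. Hence $g_2=ag_1$, and $|a|L_1\le L_2$.

(b) The case $\lambda=1$ follows from (a), because a tent function gives $c_1=(3/2)^{1/3}$. Let $\lambda<1$ and write $g_2=aq$. By scaling, $\Gamma(V)^3=L_1V_{11}/\mathcal E$, where $\mathcal E$ is the minimum of

$$\int\Big\{g_1^2+\frac{\chi}{1-\chi}(q-g_1)^2\Big\}=\int\Big\{\frac{(g_1-\chi q)^2}{1-\chi}+\chi q^2\Big\}$$

subject to $g_1(0)=1$, $[g_1]_1\le1$ and $[q]_1\le\lambda$. Consider

$$q(t)=\Big(\frac{\sqrt\lambda}{w}-\lambda|t|\Big)_+,\qquad z(t)=\Big(\frac{\sqrt{(1-\chi)(1-\chi\lambda)}}{w}-(1-\chi\lambda)|t|\Big)_+,\qquad g_1=z+\chi q .$$

This pair is feasible and has value $2/(3w^2)$. The support of $z$ lies in that of $q$. The derivative of the objective towards another feasible pair $(\tilde g_1,\tilde q)$ is

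$$\frac2{1-\chi}\Big\{\int z\,(\tilde g_1-g_1)+\chi\int(q-g_1)(\tilde q-q)\Big\}.$$

The first integral is nonnegative, because $g_1=1-|t|\le\tilde g_1$ where $z>0$. On each half-line, $q-g_1$ has integral zero and changes sign once, from negative to positive, as $|t|$ grows. On each half of the support of $q$, the function $\tilde q-q$ is nondecreasing in $|t|$. So the second integral is nonnegative too. Convexity gives $\mathcal E=2/(3w^2)$. □

### 4.2. Strong consistency and representation

**Lemma 2.** *Assume (A1)–(A4) and (M1). Parts (a) and (b) hold uniformly for $\vartheta$ in compact sets.*

*(a) The gradient $\dot F_\vartheta$ of $F_\vartheta$ in $\vartheta$ is bounded, and $\|F_{\vartheta+\Delta}-F_\vartheta-\Delta^\top\dot F_\vartheta\|\le C|\Delta|^{3/2}$ for small $\Delta$.*

*(b) If $\|W-F_\vartheta\|$ is small, then $|\mathcal T(W)-\vartheta|\le C\|W-F_\vartheta\|$.*

*(c) The functions $p$ and $I$ are continuous, and $I(x)$ is positive definite.*

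*(d) Under (A4)(ii), for each $c>0$ there is $C$ such that, whenever $\bar F(z)\ge c$ and $\bar F_\vartheta(z)\ge c$,*

$$\min\{1,|\vartheta-(0,1)^\top|\}\le C\|F_\vartheta^z-F^z\| .$$

*Proof.* (a) Put $\Psi(u)=(1,u)^\top f(u)$. Then $\Psi'=-sf$ is integrable. So $\Psi$ is bounded and has limits at $\pm\infty$, which vanish because $f$ is integrable. We have $\dot F_\vartheta(y)=-\vartheta_2^{-1}\Psi((y-\vartheta_1)/\vartheta_2)$. By the Cauchy–Schwarz inequality,

$$|\Psi(u)-\Psi(u')|\le C|F(u)-F(u')|^{1/2}.$$

Since $F_\vartheta(y)$ is Lipschitz in $\vartheta$, the gradient is Hölder of order $1/2$ in $\vartheta$, uniformly in $y$.

(b) The quantiles of both laws at levels in $[s_0,s_1]$ lie in a fixed interval $[-R,R]$. Hence

$$\int_{s_0}^{s_1}|W^{-1}-F_\vartheta^{-1}|\le\int_{-R}^R|W-F_\vartheta|\le2R\|W-F_\vartheta\|.$$

The claim follows because $J$ is bounded and $\vartheta_2$ is bounded away from zero.

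(c) In Scheme C,

$$\alpha(x)\sigma^2(x)I(x)=\int\Xi\Big(\frac{t-m(x)}{\sigma(x)}\Big)G(dt|x),\qquad\Xi(z)=\int_z^\infty ss^\top dF-\frac{\Psi(z)\Psi(z)^\top}{\bar F(z)},$$

with $\Xi(z)=0$ if $\bar F(z)=0$. The function $\Xi$ is bounded and continuous. The quantity $\alpha(x)$ and the moments that enter Scheme I are also integrals of bounded continuous functions of this argument. All are therefore continuous jointly in $x$ and in the value of $\theta(x)$.

The information in Scheme I dominates that in Scheme C, so we prove definiteness for the latter. If $d^\top I(x)d=0$, then $d^\top s$ equals a constant $d_0$ almost surely on some $(z,\infty)$ with $z<b_F$. If there is a gap at $x$, we may take $z<a_F$. Integration gives

$$(d_1+d_2u)f(u)=d_0\bar F(u),\qquad u>z. \tag{10}$$

If $z<a_F$, this gives $d_0=0$ and then $d=0$. In general, let $\phi_t$ be the flow of the vector field $d_1+d_2u$, which consists of affine maps. By (10), $\bar F\circ\phi_t=\exp(-d_0t)\bar F$ on a slightly smaller tail, for small $t$. Thus (10) with $d\ne0$ contradicts (A4)(ii).

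(d) Suppose that the inequality fails along $(\vartheta_j,z_j)$ with $C=j$. Along a subsequence, $z_j$ and $(z_j-\vartheta_{j1})/\vartheta_{j2}$ converge in $[-\infty,b_F)$. Call the first limit $z$. The laws $F^{z_j}$, and hence $F^{z_j}_{\vartheta_j}$, converge to the continuous law $F^z$.

Each $F^{z_j}_{\vartheta_j}$ is the affine image, with coefficients $\vartheta_j$, of a truncated error law that also has a continuous limit. By the convergence of types theorem, $\vartheta_j\to\vartheta$ with $\vartheta_2>0$. Then $F_\vartheta^z=F^z$, so (A4)(ii) gives $\vartheta=(0,1)^\top$.

Put $\Delta_j=\vartheta_j-\vartheta$, and pass to a subsequence with $\Delta_j/|\Delta_j|\to d$. For $u>z$,

$$\bar F_{\vartheta_j}(u)\bar F(z_j)-\bar F(u)\bar F_{\vartheta_j}(z_j)=o(|\Delta_j|).$$

Dividing by $|\Delta_j|$ and using (a) gives (10) with $|d|=1$, a contradiction. □

In the rest of this subsection, the data come from $P_n\in\mathcal U_{\delta_n}$, and $\theta$ and $G$ refer to $P_n$. The functions $p$, $I$ and $V$ refer to $P$. By the proof of Lemma 2(c), their analogues under $P_n$ converge to them uniformly. The functions $\theta$ are uniformly Hölder of order $\gamma$.

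Statements about random quantities hold outside an event of probability $O(n^{-2})$. We use the following consequence of Hoeffding's inequality and monotonicity. The empirical df of $N\le n$ independent variables or pairs is within $C(\log n/N)^{1/2}$ of the average of their df's, except with probability $n^{-4}$.

**Lemma 3.** *We have*

$$\|\hat F-F\|=\tilde O(\rho^{3/2}),\qquad\int|\hat s-s|^2dF=o(1),\qquad\|\tilde\theta-\theta\|=\tilde O(\rho).$$

*In Scheme I we also have $\|\hat G_i-G(\cdot\wedge M)/G(M)\|=\tilde O(n^{-1/2})$ and, for a new observation, $\sup_x\mathbf P(T>M\mid X=x)=o(1)$.*

*Proof.* *The levels $\tau$.* For each $x^*\in[0,1]$, choose $t^*$ strictly between the lower endpoint of $T$ and the upper endpoint of $Y$, given $X=x^*$, under $P$. If there is a gap at $x^*$, choose it below the lower endpoint of $Y$. By (A3), for $x$ near $x^*$ and large $n$, both $\mathbf P(T<t^*\mid X=x)$ and $\bar F_{\theta(x)}(t^*)$ are bounded away from zero.

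Every block contains at least $c\rho^{-2}/\Lambda$ points of $S_1$. Hence $\tau<t^*$ in the blocks near $x^*$. A finite cover of $[0,1]$ shows that, for every block and every $x$ in it,

$$\bar F_{\theta(x)}(\tau)\ge c,\qquad \mathbf P(T\le\tau\mid X\in\text{block})\ge1/(2\Lambda). \tag{11}$$

Moreover, $F_{\theta(x)}(\tau)=0$ near $x_0$, and everywhere under (A4)(i).

Condition on the pairs $(X_i,T_i)$ of $S_1$ and on the indicators $\mathbb 1\{Y_i>\tau\}$. The responses used in $\tilde W$ are then independent with df's $F^\tau_{\theta(X_i)}$. There are at least $c\rho^{-2}/\Lambda^2$ of them, and $\theta$ varies by $O(\rho)$ on a block. Thus

$$\|\tilde W-F^\tau_{\theta(x)}\|\le C\rho\Lambda\sqrt{\log n}. \tag{12}$$

By Lemma 2(b), $\check\theta-\theta=\tilde O(\rho)$ near $x_0$, and everywhere under (A4)(i).

*The error law.* By (11), Step 2 uses at least $cn/\Lambda^3$ residuals. Condition on $S_1$ and on the pairs $(X_i,T_i)$ of $S_2$. These residuals are unaffected by truncation. They are independent with df's $F_{\vartheta_i}$, where $\vartheta_i=(0,1)^\top+\tilde O(\rho)$.

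Expand each df about the average $\bar\vartheta$ of the $\vartheta_i$. The linear terms cancel. By Lemma 2(a), the empirical df $W$ of the residuals satisfies

$$\|W-F_{\bar\vartheta}\|=\tilde O(\rho^{3/2}+n^{-1/2})=\tilde O(\rho^{3/2}).$$

Since $\|\hat F-F\|=\|W-F_{\mathcal T(W)}\|$, Lemma 2(a,b) gives the first claim.

*The score.* With $F$ in place of $\hat F$, integration by parts turns the criteria of Step 2 into $\int(\varphi-s_l)^2dF-\int s_l^2\,dF$. Their integrands have total variation $O(\Lambda^3)$, so using $\hat F$ changes them by $o(1)$ uniformly. The classes of functions $\varphi$ increase, and their union is dense in $L^2(F)$. This proves the second claim.

*The pilot under (A4)(ii).* By (11), (12) and the first claim, $\theta(x)$ is feasible in Step 3. Therefore $F_{\tilde\theta}(\tau)\le F_{\theta(x)}(\tau)+o(1)\le1-c/2$, and so $\|F^\tau_{\tilde\theta}-F^\tau_{\theta(x)}\|=\tilde O(\rho)$. Standardize by $\theta(x)$ and apply Lemma 2(d).

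*Scheme I.* We have $\mathbf P(Y\ge M)=(1+o(1))/\Lambda$ and $G(M)\ge\alpha\mathbf P(Y\le M)\ge\alpha/2$. For $t\le M$, independence gives

$$\mathbf P(T\le t,\ Y\ge M)=G(t)\,\mathbb P(Y\ge M)/\alpha .$$

At $t=M$ this is at least $c/\Lambda$. The bound for bivariate empirical df's now gives the claim on $\hat G_i$.

Finally,

$$\int\bar F_{\theta(x)}(M)v(x)\,dx\le\alpha\,\mathbf P(Y\ge M)/G(M)\to0.$$

The functions $x\mapsto\bar F_{\theta(x)}(M)$ are equicontinuous, so they tend to zero uniformly. It remains to use $\mathbf P(T>M\mid X=x)\le\bar F_{\theta(x)}(M)/\alpha(x)$. □

**Proof of Proposition 2.** Let $\mathcal F$ be generated by $S_1$, $S_2$ and the covariates of $S_3$, together with the $T_i$ in Scheme C or the indicators $\mathbb 1\{T_i\le M\}$ in Scheme I. Put $G_i=\hat G_i$ in Scheme C, and $G_i=G(\cdot\wedge M)/G(M)$ in Scheme I.

Given $\mathcal F$, the kept responses are independent, with laws proportional to $G_i\,dF_{\theta(X_i)}$. Their normalizing constants are at least $1/(2\Lambda)$. For kept observations define

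$$C_i=\mathbf{Cov}(\psi(Y_i)\mid\mathcal F),\qquad D_i=\mathbf{Cov}(\psi(Y_i),\dot\ell_i\mid\mathcal F),$$

and set both to zero otherwise. Both are $O(\Lambda^2)$.

We first show that, uniformly over cells,

$$\frac1{nb}\sum_iC_i=p(x)I(x)+o(1),\qquad\frac1{nb}\sum_iD_i=p(x)I(x)+o(1). \tag{13}$$

Condition on $S_1$, $S_2$ and the covariates. The density of the observed error $\epsilon_i$ is at most $f/\alpha(X_i)$. Hence the $|\dot\ell_i|^2$ are uniformly integrable. By Lemma 3 and the bounds on $\hat s$, we also have $\psi(Y_i)-\dot\ell_i\to0$ in $L^2$, uniformly in $i$.

The probability of discarding $i$ tends to zero uniformly. In Scheme I this is part of Lemma 3. In Scheme C, discarding implies $\bar F_{\theta(X_i)}(T_i)\le2/\Lambda$, which has probability at most $2/(\Lambda\alpha(X_i))$.

Conditional centring is a contraction in $L^2$. It follows that $C_i$ and $D_i$ both have mean $I(X_i)+o(1)$. Each cell contains $nb\{p(x)+o(1)\}$ points of $S_3$, and $nb\sim\log^2n$. Hoeffding's inequality bounds the deviations of the averages in (13) by $O(\Lambda^2/\sqrt{\log n})$. This proves (13).

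The functions $\psi G_i$ and $G_i$ have total variation $\tilde O(1)$. The measure $d\dot F_{\theta(X_i)}$ equals the score times $dF_{\theta(X_i)}$. Integration by parts, Lemma 2(a) and Lemma 3 therefore give, for $\vartheta-\theta(X_i)=\tilde O(\rho)$,

$$\mu(\hat F_\vartheta,\hat G_i)=\mathbf E(\psi(Y_i)\mid\mathcal F)+D_i\{\vartheta-\theta(X_i)\}+\tilde O(\rho^{3/2}). \tag{14}$$

Taking differences in (14), we obtain

$$\frac{\hat D}{nb}=\frac1{nb}\sum_iD_i+\tilde O(\rho^{1/2}). \tag{15}$$

With (13) and Lemma 2(c), this shows that $\hat V=V+o(1)$.

Put $\xi_i=\hat V(X_i)\{\psi(Y_i)-\mathbf E(\psi(Y_i)\mid\mathcal F)\}$ for kept observations, and $\xi_i=0$ otherwise. The matrix $\hat V$ is $\mathcal F$-measurable, so (8) follows from (13). By (5) and (14),

$$\mathbf E(Z(x)\mid\mathcal F)=\tilde\theta+\hat D^{-1}\sum_iD_i\{\theta(X_i)-\tilde\theta\}+\tilde O(\rho^{3/2}).$$

Within the cell, $\theta(X_i)-\theta(x)=\tilde O(n^{-\gamma})$. Also $\theta(x)-\tilde\theta=\tilde O(\rho)$. Now (15) gives (7). □

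**Proof of Theorem 1.** We first treat (6) computed from all $n$ observations, and work on the event of Proposition 2. For a kernel $K$, put

$$N_K(x)=\int K(u)^\top\{Z-\mathbf E(Z\mid\mathcal F)\}(x+hu)\,du .$$

The function $u\mapsto h^{-\beta}\theta(x+hu)$ extends to a member of $\mathcal H$, by continuing its $\nu$th derivative as a constant on each side. By (7), uniformly over $K\in\mathcal K_n$ and $x\in\Omega$,

$$\Big|\int K(u)^\top Z(x+hu)\,du-\mathbf e^\top\theta(x)\Big|\le r_n\mathsf B(K)+|N_K(x)|+o(r_n). \tag{16}$$

Given $\mathcal F$, $N_K(x)$ is a sum of independent centred terms of size $O(\Lambda^2/(nh))$. By (8) and Jensen's inequality in each cell, its variance is at most $(1+o(1))\|K\|_{V(x)}^2/(nh)$.

Finiteness of $\mathsf B(K)$ forces $\int K=\mathbf e$, so $\|K\|_{V(x)}\ge c\Lambda^{-1/2}$. Since $nhr_n^2=2\log n/(2\beta+1)$, Bernstein's inequality yields

$$\mathbf P\{|N_K(x)|>(1+\eta)r_n\|K\|_{V(x)}\mid\mathcal F\}\le n^{-\{(1+\eta)^2+o(1)\}/(2\beta+1)} .$$

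Apply this to all $K\in\mathcal K_n$ and all points of a grid of mesh $h/\log n$. There are $n^{1/(2\beta+1)+o(1)}$ such pairs. The total probability is therefore $O(n^{-c})$ for some $c=c(\eta)>0$.

To pass between grid points, note that $N_K'=-N_{K'}/h$. Bernstein's inequality on a grid of mesh $n^{-2}$, together with the deterministic bound $|N_{K''}|\le C\Lambda^3$, gives $\sup_\Omega|N_{K'}|\le C\Lambda^2r_n$. Hence $N_K$ varies by $o(r_n)$ between points of the first grid.

Thus, with probability $1-O(n^{-c})$, (16) gives for all $x\in\Omega$

$$|\hat t_n(x)-\mathbf e^\top\theta(x)|\le(1+2\eta)r_n\{\mathsf B(\hat K_x)+\|\hat K_x\|_{V(x)}\}+o(r_n).$$

By (8), the expression in braces is at most $1+o(1)$ times its minimum over $\mathcal K_n$. By (4) and Dini's theorem, this minimum converges uniformly to $\Gamma(V(x))$.

The sequence $P_n$ and the number $\eta$ were arbitrary, and $n_{j+1}/n_j\to1$. This proves (b). Since $\sum_jn_j^{-c}<\infty$, the Borel–Cantelli lemma gives (a). □

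### 4.3. The lower bound

We use bumps with independent signs, as in Korostelev (1993), and the change of measure of Chernoff (1952). The support of the response moves with $\theta$, so the competing laws need not be mutually absolutely continuous.

**Proof of Theorem 2.** By a diagonal argument, it suffices to prove the assertion for each fixed $\delta>0$.

*The alternatives.* Fix $x_*$ in the interior of $\Omega$. By Lemma 1, choose a compactly supported $g\in\mathcal H$ with

$$p(x_*)\int g^\top I(x_*)g<1,\qquad\mathbf e^\top g(0)>(1-\eta)\Gamma(V(x_*)).$$

For a bounded continuous $\zeta:\mathbb R\to\mathbb R^2$, put $I_\zeta(x)=\mathbf{Cov}(\dot\ell-\zeta(T)\mid X=x)$. In Scheme I take $\zeta=0$. In Scheme C take $\zeta$ close, in $L^2$ of the observed law of $T$ given $X=x_*$, to $\mathbf E(\dot\ell\mid X=x_*,T)$. In both cases the first inequality holds with $I_\zeta$ in place of $I$.

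For small $\delta_1>0$, put $\pi(x)=x_*+\operatorname{sign}(x-x_*)(|x-x_*|-\delta_1)_+$. Let $\theta^0$ have $\nu$th derivative $(1-\delta_1)\theta^{(\nu)}\circ\pi$, and the same lower derivatives as $\theta$ at $x_*$. Its seminorms are at most $(1-\delta_1)L_l$, and its $\nu$th derivative is constant on $[x_*-\delta_1,x_*+\delta_1]$. Also $\theta^0\to\theta$ uniformly as $\delta_1\to0$.

Write $p^0$ and $I^0_\zeta$ for the quantities computed with $\theta^0$. They are continuous in the sense of the proof of Lemma 2(c). So we can fix $\delta_1$ with $\|\theta^0-\theta\|<\delta/2$, a number $\eta_1>0$, and an interval $E\subset\Omega\cap[x_*-\delta_1/2,x_*+\delta_1/2]$ on which

$$p^0(x)\int g^\top I_\zeta^0(x)g\le1-\eta_1,\qquad\mathbf e^\top g(0)\ge(1-\eta)\Gamma(V(x)). \tag{17}$$

Place in $E$ disjoint intervals $E_j$ with centres $x_j$ and length $Rh$, where $R$ is a large constant. Take their number to be of order $1/h$. For signs $\omega_j=\pm1$, let

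$$\Delta_\omega(x)=r_n\sum_j\omega_j\,g\Big(\frac{x-x_j}h\Big).$$

If $R$ is large, each bump is supported in its own $E_j$ and $\Delta_\omega\in\mathcal H$.

The function $\theta^0+\Delta_\omega$ satisfies (A1) for large $n$. For two points of $[x_*-\delta_1,x_*+\delta_1]$, only the bumps contribute to the Hölder quotient. For two points outside $E$, only $\theta^0$ contributes. Any other pair is at distance at least $\delta_1/2$, and the bumps then add $O(h^{\beta-\nu})=o(1)$ to a quotient of at most $(1-\delta_1)L_l$.

Put

$$A(x,\Delta)=\int\exp\{-\Delta^\top\zeta(t)\}\,\bar F_{\theta^0(x)+\Delta}(t)\,G(dt|x).$$

Let $P_\omega$ have location and scale $\theta^0+\Delta_\omega$. Let its law of $(X,T)$ before truncation be proportional to

$$\frac{A(x,0)}{A(x,\Delta_\omega(x))}\exp\{-\Delta_\omega(x)^\top\zeta(t)\}\,G(dt|x)\,v(x)\,dx .$$

In Scheme I this leaves $T$ independent of $X$. Assumptions (A3) and (A4) persist for small $\delta_1$ and large $n$. For (A4)(i), note that $a_{G(\cdot|x)}$ is upper semicontinuous, so the gap is bounded away from zero. Hence $P_\omega\in\mathcal U_\delta$.

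Under every $P_\omega$ the observed covariate has density $p^0$. Given $X=x$, the pair $(T,Y)$ has density $q_{x,\Delta_\omega(x)}$ with respect to $G(dt|x)\,dy$, where

$$q_{x,\Delta}(t,y)=\mathbb 1\{t\le y\}\exp\{-\Delta^\top\zeta(t)\}\,f_{\theta^0(x)+\Delta}(y)/A(x,\Delta)$$

and $f_\vartheta$ is the density of $F_\vartheta$.

*Testing one sign.* Under (A2), the map $\vartheta\mapsto\sqrt{f_\vartheta}$ is continuously differentiable in $L^2(dy)$, with derivative equal to half the score times $\sqrt{f_\vartheta}$. This is the standard regularity of location and scale families; see Hájek and Šidák (1967). Since $\zeta$ is bounded and $A(x,0)\ge c$, we obtain, in $L^2$ and uniformly in $x$,

$$\sqrt{q_{x,\Delta}}=\sqrt{q_{x,0}}\,\big(1+\tfrac12\Delta^\top\dot\ell_\zeta\big)+o(|\Delta|). \tag{18}$$

Here $\dot\ell_\zeta$ is $\dot\ell-\zeta(T)$ centred under $q_{x,0}$. Its square is integrable uniformly in $x$.

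Let $Q_+$ and $Q_-$ be the densities of one observation given $X\in E_j$, for $\omega_j=1$ and $\omega_j=-1$. Put $p_j=\int_{E_j}p^0$. By (17) and (18),

$$d_j^2:=\int(\sqrt{Q_+}-\sqrt{Q_-})^2\le\frac{hr_n^2}{p_j}\{1-\eta_1+o(1)\}. \tag{19}$$

Under $q_{x,0}$, the ratio $|\sqrt{Q_+}-\sqrt{Q_-}|/(\sqrt{Q_+}+\sqrt{Q_-})$ tends to zero in probability, uniformly in $x$. It never exceeds one. So (18) and uniform integrability also give

$$\int\frac{|\sqrt{Q_+}-\sqrt{Q_-}|^3}{\sqrt{Q_+}+\sqrt{Q_-}}=o(r_n^2). \tag{20}$$

For $y,z\ge0$, with values on the boundary defined by continuity,

$$yz\log^2\frac{y^2}{z^2}\le4(y-z)^2,\qquad\Big|yz\log\frac{y^2}{z^2}-(y^2-z^2)\Big|\le C\frac{|y-z|^3}{y+z}. \tag{21}$$

The first is the inequality between the geometric and logarithmic means. The second follows by homogeneity and symmetry, since $2y\log y-y^2+1$ has a triple zero at $y=1$.

Condition on which observations fall in each $E_j$. This allocation has the same law for every $\omega$. With probability tending to one, all the counts satisfy $N_j=np_j(1+o(1))$.

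Let $\bar Q=\sqrt{Q_+Q_-}/(1-d_j^2/2)$, which is a probability density. Let $S$ be the log likelihood ratio of $N_j$ observations. Since $\int(Q_+-Q_-)=0$, (19)–(21) show that under $\bar Q^{\otimes N_j}$ the variable $S$ has mean $o(\log n)$ and variance $O(\log n)$. By Jensen's inequality,

$$\int\min\big(Q_+^{\otimes N_j},Q_-^{\otimes N_j}\big)=(1-d_j^2/2)^{N_j}\,E_{\bar Q}\exp(-|S|/2)\ge n^{-\{1-\eta_1+o(1)\}/(2\beta+1)} .$$

Half of the left side is the smallest average error probability $\varepsilon_j$ for testing $\omega_j$. There are $n^{1/(2\beta+1)+o(1)}$ intervals, so $\sum_j\varepsilon_j\to\infty$.

*Combining the tests.* Give the signs independent uniform priors. Conditionally on the allocation, the pairs consisting of $\omega_j$ and the data in $E_j$ are independent. The remaining data carry no information on the signs. Hence no procedure finds all the signs with probability above $\prod_j(1-\varepsilon_j)$, which tends to zero.

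Given an estimator $t$, guess $\omega_j$ by the sign of $t(x_j)-\mathbf e^\top\theta^0(x_j)$. One wrong guess implies an error of at least $r_n\mathbf e^\top g(0)$ at $x_j$. By (17), we then have $\mathcal L_n(t,P_\omega)\ge1-\eta$. □

### 4.4. Asymptotic normality

**Proof of Theorem 3.** By (7), the bias given $\mathcal F$ is $O(h_n^2)+\tilde O(n^{-1/2})$. This is $o((nh_n)^{-1/2})$, because $nh_n^5\to0$.

After multiplication by $\sqrt{nh_n}$, the centred part is a sum of conditionally independent terms of size $O(\Lambda/\sqrt{nh_n})=o(1)$. Since $b/h_n\to0$, (8) and a Riemann sum show that its conditional covariance tends to $\kappa V(x)$. Lindeberg's theorem applies conditionally, and the limit law does not depend on $\mathcal F$. □

**Proof of Corollary 3.4.1.** Given $X=x$, the variable $R_l=\alpha(x)U_l(Y)/G(Y)$ has observed mean zero and variance $p(x)\Sigma_l(x)/\kappa$. Integration by parts and the normalization of $F$ give

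$$\mathbf{Cov}(\dot\ell,R_l\mid X=x)=\int U_l\,d\dot F_{\theta(x)}=\int(1,u)^\top u^{l-1}J(F(u))\,dF(u)=\mathbf e_l .$$

The projection of $R_l$ on the centred score therefore has variance $(I(x)^{-1})_{ll}$. This gives the inequality and the condition for equality.

For the last claim, take $G=\eta G_0+(1-\eta)G_1$. Here $G_0$ satisfies (A4)(i), and $a_{G_1}$ lies strictly between the endpoints of $F_{\theta(x)}$. As $\eta\to0$, the matrix $V(x)$ has a finite limit, by the proof of Lemma 2(c).

The function $U_1$ is continuous, nondecreasing, centred and nonconstant. It is therefore negative near the lower endpoint of $F_{\theta(x)}$, where $G\le\eta$. Hence $\Sigma_1(x)\ge c/\eta$. □

## 5. Conclusion and discussion

Under (A1)–(A4) and (M1), the local minimax uniform error for location and scale is $r_n\Gamma(V(x))$. Ignorance of the error law costs nothing to first order. Truncation enters only through the matrix (2), whether or not it depends on the covariate.

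The results have limits. The sharp constant requires a given Hölder class, and the uniformity in Theorem 1(b) is over models with a fixed error law. The covariate is scalar, and dependence between $T$ and $Y$ given $X$ is not covered. The estimators use slowly growing tuning sequences chosen for the proofs, and we make no claim about their behaviour in small samples.
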